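# On attainability of multivariate Kendall's tau under pairwise independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that two independent copies of a continuous $d$-dimensional random vector are concordant is studied when the lower-dimensional margins are known to be independence copulas. If only the Kendall's taus of pairs and triples are required to vanish, the largest attainable probability has order $1/d$. It is shown that the exact order is $d^{-5/3}$ under pairwise independence and $d^{-2}$ under three-wise independence. An upper bound is derived for $k$-wise independence with any fixed $k$. The construction that attains the order $d^{-5/3}$ rests on a sufficient condition for the compatibility of a complete system of bivariate copulas, with a constant that does not depend on the dimension. When all proper margins are independence copulas, the range of Kendall's tau is determined up to an exponentially small relative error.

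## 1. Introduction

An expert who is consulted about a large collection of risks may judge that any two of them are unrelated. A modeler can record this judgement by setting all pairwise rank correlations to zero, or by making every pair independent. Neither choice prevents the risks from moving together. Their tendency to do so is measured by the concordance probability, which is the chance that one of two independent scenarios is worse than the other in every component. Up to an affine transformation, this is the multivariate Kendall's tau (Joe, 1990; Genest et al., 2011).

The consequences of the first choice are fully understood. McNeil et al. (2022) characterized the attainable concordance signatures, that is, the vectors of concordance probabilities of all margins, and realized each of them by a mixture of extremal copulas. It follows from their work that, for even $d$, vanishing pairwise taus allow a concordance probability of $1/d$ and no more. Vanishing taus for triples add no constraint. However, no two components of an extremal mixture are independent, so this theory leaves open what is attainable under the second choice.

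Copulas with independent margins have been examined from other angles. Nelsen and Úbeda-Flores (2012) and Kokol Bukovšek et al. (2026) bound their distance from the independence copula. Gladkov et al. (2018) maximize the product moment of three pairwise independent uniform variables, and Gvozdev and Kolesnikov (2026) extend this to other margins. The largest probability that $k$-wise independent Bernoulli variables all equal one is studied by Peled et al. (2011), Benjamini et al. (2012) and Berend et al. (2024). These problems concern linear or convex functionals of the distribution. The concordance probability is an indefinite quadratic functional, and its range over such classes does not appear to have been investigated.

Our main result is that the largest concordance probability has exact order $d^{-5/3}$ under pairwise independence and $d^{-2}$ under three-wise independence. Two assumptions that prescribe the same part of the signature therefore have different consequences for the rest of it, and both are much stronger than the vanishing of Kendall's tau. The upper bounds are proved in Section 3, for every order of independence. We do not know whether they are sharp for orders four and above.

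The lower bound in Section 5 requires us to cancel the bivariate dependence of a highly concordant distribution exactly. This is a case of the compatibility problem for overlapping margins (Joe, 1997). Gladkov et al. (2020) show that consistent margins are compatible if their densities are uniformly close to a product density, with a tolerance that necessarily shrinks as $d$ grows. In Section 4 we give a condition for bivariate margins whose constant is absolute. Repairing an almost independent distribution by mixing it with another is an idea from the theory of random bits (Alon et al., 2003; O'Donnell and Zhao, 2018). Our use of truncation, Riesz products and iteration is in the spirit of constructive proofs of Grothendieck's inequality (Blei, 2014).

Finally, Section 6 treats the opposite extreme, in which all proper margins are independence copulas. In dimension four, the largest Kendall's tau then drops from $1/7$ to a value between $1/49$ and $1/45$.

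## 2. Concordance and independent margins

Let $\mathcal D=\{1,\dots,d\}$, and read inequalities between vectors componentwise. We identify a copula $C$ with its probability measure. If $\mathbf U$ and $\mathbf U^*$ are independent with distribution $C$, the concordance probability and Kendall's tau are
$$
\kappa(C)=2\,\mathbb P(\mathbf U\le \mathbf U^*),\qquad \tau(C)=\frac{2^{d-1}\kappa(C)-1}{2^{d-1}-1}.
$$
The concordance signature lists $\kappa(C_I)$ for the margins $C_I$, $I\subseteq\mathcal D$. With $V_i=\operatorname{sign}(U_i^*-U_i)$, expansion of $\prod_i(1+V_i)+\prod_i(1-V_i)$ gives
$$
2^{d-1}\kappa(C)=\sum_{|I|\text{ even}}\mathbb E\prod_{i\in I}V_i. \tag{1}
$$

**Definition 1.** For $2\le k\le d$, let $\mathcal C_{d,k}$ be the set of $d$-dimensional copulas whose $k$-dimensional margins are all independence copulas. Let $\bar\kappa(d,k)$ be the maximum of $\kappa$ over $\mathcal C_{d,k}$.

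The set $\mathcal C_{d,k}$ is convex and weakly compact, and $\kappa$ is continuous on it because ties have probability zero. Hence the maximum exists and the attainable values form an interval. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends at most on the order of independence, and $A\asymp B$ if also $B\lesssim A$.

**Example 1.** If all pairwise taus vanish, then $d=\mathbb E(\sum_iV_i)^2\ge d^2\kappa(C)$, so $\kappa(C)\le1/d$. For even $d\ge4$, let $\mathbf Y$ equal each of $\mathbf 0$ and $\mathbf 1$ with probability $1/(2d)$, and otherwise let it be uniform on the binary vectors with $d/2$ ones. Its components are uncorrelated, and $\mathbf 1-\mathbf Y$ has the same law as $\mathbf Y$, so they are three-wise independent. By McNeil et al. (2022), if $U$ is an independent uniform variable, the extremal mixture copula of $U\mathbf Y+(1-U)(\mathbf 1-\mathbf Y)$ satisfies $\kappa(C_I)=2\mathbb P(\mathbf Y_I=\mathbf 1)$ for $I\neq\emptyset$. Its taus of orders two and three vanish, and $\kappa(C)=1/d$.

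If instead $\mathbf W$ is independent of $\mathbf Y$ and uniform on $[0,1]^d$, the law of $(\mathbf Y+\mathbf W)/2$ belongs to $\mathcal C_{d,3}$ and has $\kappa\ge2(2d)^{-2}$. Deleting a component cannot decrease $\kappa$. Hence, for all $d\ge3$,
$$
\bar\kappa(d,3)\ge\frac1{2(d+1)^2}. \tag{2}
$$

In high dimensions, only the upper end of the attainable interval is in question.

**Proposition 1.** *For fixed $k$ and all large $d$, the values of $\kappa$ on $\mathcal C_{d,k}$ form the interval $[0,\bar\kappa(d,k)]$.*

*Proof.* Let $r=\lceil(k+1)\log_2d\rceil$. Choose $g_i\in\mathbb F_2^r$ and $b_i\in\mathbb F_2$ independently and uniformly, and define $\mathbf w(x)\in\{0,1\}^d$ by $w_i(x)=\langle g_i,x\rangle+b_i$. The probability that some $k$ of the $g_i$ are linearly dependent is at most $d^k2^{-r}\le1/d$. The probability that $\mathbf w(x)\le\mathbf w(x')$ for some $x\ne x'$ is at most $4^r(3/4)^d$. For large $d$, fix a choice for which neither event occurs.

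If $x_1,x_2,\dots$ are independent and uniform on $\mathbb F_2^r$, the law of $\sum_n2^{-n}\mathbf w(x_n)$ belongs to $\mathcal C_{d,k}$. The first digit vectors in which two independent copies differ are incomparable, so $\kappa=0$. ∎

## 3. Upper bounds for the concordance probability

Write $k=2m+b$ with $b\in\{0,1\}$, and assume $d\ge8$. Suppose that $Z_1,\dots,Z_d$ are $2m$-wise independent with values in $[0,1]$, and that $\sum_i\mathbb EZ_i\le\lambda$ with $\lambda\ge1$. Then the standard moment bound
$$
\mathbb E\Big\{\sum_i(Z_i-\mathbb EZ_i)\Big\}^{2m}\lesssim\lambda^m \tag{3}
$$
holds. Indeed, a term of the expansion vanishes unless each of its indices is repeated, and $\mathbb E|Z_i-\mathbb EZ_i|^n\le\mathbb EZ_i$ for $n\ge2$.

For $\mathbf x\in[0,1]^d$, let $\bar x$ be the average of its components, and let $\operatorname{gap}(\mathbf x)$ be the $k$th smallest of the numbers $1-x_i$.

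**Lemma 1.** *Let $\mathbf U\sim C\in\mathcal C_{d,k}$ and $\mathbf x\in[0,1]^d$.*

*(i) If $1/d\le\delta\le1/8$, then $\mathbb P(\mathbf U\ge\mathbf x,\ \bar U-\bar x\le\delta)\lesssim\delta^{m+b}d^{-m}$.*

*(ii) $\mathbb P(\mathbf U\ge\mathbf x)\le\operatorname{gap}(\mathbf x)^k$ and $\mathbb P(\mathbf U\ge\mathbf x)\lesssim(d\bar x)^{-m}$.*

*(iii) $\mathbb P\{\operatorname{gap}(\mathbf U)>t\}\lesssim(td)^{-m}$ for $0<t\le1$.*

*Proof.* For (i), let $N$ count the events $E_i=\{x_i\le U_i\le x_i+2\delta\}$ that occur. The event in question forces $N\ge d/2$, whereas $\mathbb EN\le2\delta d\le d/4$. By (3), $\mathbb P(N\ge d/2)\lesssim(\delta/d)^m$. If $b=1$, the other components remain uniform and $2m$-wise independent given $E_i$, so the same estimate holds conditionally on $E_i$. The extra factor $\delta$ then comes from
$$
\mathbb P(N\ge d/2)\le\frac2d\sum_i\mathbb P(E_i\cap\{N\ge d/2\}).
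$$

The first bound in (ii) follows by looking at the $k$ largest components of $\mathbf x$. For the second, the number of indices with $U_i<x_i$ has mean $d\bar x$ and must be zero. For (iii), the number of indices with $U_i\ge1-t$ has mean $td$ and must be less than $k$. In both cases (3) applies if the mean is at least $2k$, and the bound is trivial otherwise. ∎

**Theorem 1.** *For fixed $k=2m+b\ge2$,*
$$
\bar\kappa(d,k)\lesssim d^{-\alpha_k},\qquad \alpha_k=\frac{m(5m+3b)}{3m+b}.
$$
*In particular, $\alpha_2=5/3$, $\alpha_3=2$, and $\alpha_k=5k/6$ for even $k$.*

*Proof.* Put $\Delta(\mathbf x)=|\bar x-1/2|$. The class $\mathcal C_{d,k}$ is invariant under $\mathbf u\mapsto\mathbf 1-\mathbf u$. It therefore suffices to bound, uniformly over the class, the probability of
$$
A=\{\mathbf U\le\mathbf U^*,\ \Delta(\mathbf U^*)\le\Delta(\mathbf U)\}.
$$
We condition on $\mathbf U$ and use the bound $\mathbb E\Delta(\mathbf U)^{2m}\lesssim d^{-m}$, which follows from (3).

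Consider first the part of $A$ on which $\Delta(\mathbf U)>1/16$. By Lemma 1(ii), the portion with $\bar U>1/16$ has probability $\lesssim d^{-2m}$. Cover the remainder by $\{\bar U\le\delta\}$ with $\delta=1/d$ and by the events $\{\delta/2<\bar U\le\delta\}$ with $\delta=2^j/d\le1/8$, $j\ge1$. By Lemma 1(i) with $\mathbf x=\mathbf 0$, together with Lemma 1(ii), each contributes $\lesssim\delta^bd^{-2m}$. The total is $\lesssim d^{-2m}(\log d)^{1-b}\lesssim d^{-\alpha_k}$.

On the other part of $A$ we have $\bar U^*-\bar U\le\delta(\mathbf U)\le1/8$, where $\delta(\mathbf U)=\max\{2\Delta(\mathbf U),1/d\}$. For $0<\varepsilon<1$, Lemma 1 bounds its probability by a constant multiple of
$$
\mathbb E\{\operatorname{gap}(\mathbf U)^k;\ \operatorname{gap}(\mathbf U)\le\varepsilon\}+d^{-m}\,\mathbb E\{\delta(\mathbf U)^{m+b};\ \operatorname{gap}(\mathbf U)>\varepsilon\}.
$$
The first term is $\lesssim\int_0^\varepsilon t^{k-1}(td)^{-m}\,dt\lesssim\varepsilon^{m+b}d^{-m}$. By Hölder's inequality, the second is
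$$
\lesssim d^{-m}d^{-(m+b)/2}(\varepsilon d)^{-(m-b)/2}=d^{-2m}\varepsilon^{-(m-b)/2}.
$$
Both bounds equal $d^{-\alpha_k}$ when $\varepsilon=d^{-2m/(3m+b)}$. ∎

## 4. Compatibility of bivariate margins

Let $d\ge4$, and equip $\Omega=\mathcal D\times[0,1]$ with the product of counting measure and Lebesgue measure. Its points are written $s=(i,x)$ and $t=(j,y)$. A *kernel* is a bounded measurable function $B(s,t)=B_{ij}(x,y)$ on $\Omega^2$, with transpose $B^\top(s,t)=B(t,s)$. We call it *admissible* if $B_{ii}=0$ and $\int_0^1B_{ij}(x,y)\,dy=0$ for all $i,j,x$. If a copula $C$ has bounded bivariate densities $c_{ij}$, its kernel $M^C$ is defined by $M^C_{ii}=0$ and $M^C_{ij}=c_{ij}-1$ for $i\ne j$. Thus $C\in\mathcal C_{d,2}$ when $M^C=0$.

Let $\|B\|_{\rm op}$ be the norm of $B$ as an integral operator on $L^2(\Omega)$, and put
$$
\|B\|_{\rm row}=\sup_s\|B(s,\cdot)\|_{L^2(\Omega)},\qquad \|B\|_*=\max(\|B\|_\infty,\|B\|_{\rm row},\|B\|_{\rm op}).
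$$
Let $B^\circ$ be obtained by setting the blocks $B_{ii}$ to zero and centring every other block in both variables. Then $\|B^\circ\|_*\le4\|B\|_*$.

**Definition 2.** The *size* of a kernel $M$ is
$$
[M]=\inf\{\|B_1\|_*+\|B_2\|_*:\ M^\circ=(B_1+B_2^\top)^\circ\}.
$$

The size is a seminorm. It satisfies $[M]=[M^\top]=[M^\circ]\le\|M\|_*$ and $\|M^\circ\|_\infty\le4[M]$.

We need two further facts. First, the kernel $\Gamma=BB^\top$, given by $\Gamma(s,t)=\langle B(s,\cdot),B(t,\cdot)\rangle$, satisfies $\|\Gamma\|_*\le\|B\|_*^2$. Second, let $\Phi(s,t)=\mathbb E\{u(s)v(t)\}$ for random functions with $\mathbb Eu(s)^2\le a_1^2$ and $\mathbb Ev(t)^2\le a_2^2$. Then the pointwise product $\Gamma\cdot\Phi$ satisfies
$$
\|\Gamma\cdot\Phi\|_*\le a_1a_2\|\Gamma\|_*. \tag{4}
$$
For the first two norms this follows from $|\Phi|\le a_1a_2$. For the operator norm, apply the Cauchy–Schwarz inequality to $\langle\varphi,(\Gamma\cdot\Phi)\chi\rangle=\mathbb E\langle\varphi u,\Gamma(\chi v)\rangle$.

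Our main tool is a sampling scheme in which some components are drawn freely and the others respond to them. Put $n=d-2$, and let $T_r=(J_r,X_r)$, $1\le r\le n$, be independent and uniform on $\Omega$. Let $\xi_i$ be the indicator that $i\notin\{J_1,\dots,J_n\}$, and write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\xi_i=1$. Given an admissible kernel $B$ and bounded measurable functions $H_r(s)$ of $s,T_1,\dots,T_{r-1}$, set
$$
\psi(s)=\sum_{r=1}^nH_r(s)B(s,T_r),\qquad f_i(x)=1+\psi(i,x)-\int_0^1\psi(i,x')\,dx'.
$$
Assume that every $f_i$ is non-negative. If $\xi_i=0$, let $U_i=X_r$ for the *last* $r$ with $J_r=i$. Given $T_1,\dots,T_n$, draw the remaining $U_i$ independently from the densities $f_i$.

**Lemma 2.** *The law of $\mathbf U$ is a copula with kernel $\{\gamma B+(\gamma B)^\top+\Gamma\cdot\Phi\}^\circ$. Here $\Gamma=BB^\top$, $(\gamma B)(s,t)=\gamma(s)B(s,t)$, and*
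$$
\gamma(s)=\sum_{r=1}^nc_r\,\mathbb E_iH_r(s),\qquad \Phi(s,t)=\frac1n\sum_{r=1}^n\mathbb E\{\xi_iH_r(s)\,\xi_jH_r(t)\},
$$
*with $c_r=d^{-1}(1-1/d)^{r-1}(1-2/d)^{n-r}$. The constant $\gamma_0=\sum_rc_r$ lies in $[1/15,1]$.*

*Proof.* Given $\mathbf J=(J_1,\dots,J_n)$, the terms of $\psi(s)$ are martingale differences. Hence $\mathbb E\{\psi(s)\mid\mathbf J\}=0$, and each $U_i$ is uniform. It remains to compute $\mathbb E\{\varphi(U_i)\chi(U_j)\}$ for $i\ne j$ and bounded functions $\varphi,\chi$ with integral zero. The event $\xi_i=\xi_j=0$ contributes nothing.

Suppose that $\xi_i=1$ and that $j$ occurs last at time $r$. Since $\chi(X_r)$ is a martingale difference at time $r$, only the $r$th term of $\psi$ contributes. The expectation given $\mathbf J$ is
$$
\iint\varphi(x)\chi(y)\,\mathbb E\{H_r(s)\mid\mathbf J\}\,B(s,t)\,dx\,dy.
$$
This event has probability $c_r$, and it restricts $T_1,\dots,T_{r-1}$ only by excluding the index $i$. Summing over $r$ gives the term $\gamma B$. Interchanging $i$ and $j$ gives its transpose.

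Given $\xi_i=\xi_j=1$, the $T_r$ are independent and uniform on $(\mathcal D\setminus\{i,j\})\times[0,1]$. Since $B_{ii}=B_{jj}=0$, the conditional mean of $B(s,T_r)B(t,T_r)$ is $\Gamma(s,t)/n$. Orthogonality of martingale differences now gives the term $\Gamma\cdot\Phi$.

Finally, $1\ge\gamma_0\ge(n/d)(1+2/n)^{-n}\ge e^{-2}/2>1/15$. ∎

**Theorem 2.** *Let $\eta=10^{-5}$. For every $d\ge4$, every symmetric kernel $M=M^\circ$ with $[M]\le\eta$ is the kernel of a copula. In other words, the bivariate copula densities $1+M_{ij}$, $i<j$, are compatible.*

*Proof.* We first show that if $M=M^\circ$ is symmetric and $[M]\le2\eta$, then some copula $C$ satisfies $[M-M^C]\le\eta$. Choose $B_1,B_2$ in Definition 2 with $\|B_1\|_*+\|B_2\|_*\le3\eta$, and put $B=(B_1+B_2)^\circ/(2\gamma_0)$. Then $\gamma_0(B+B^\top)=M$ and $\|B\|_*\le\beta$, where $\beta=90\eta$.

Let $H_r(s)$ be the indicator that $|\sum_{l\le u}B(s,T_l)|\le1/4$ for all $u<r$. Then $|\psi|\le1/4+\beta\le1/2$, so $f_i\ge0$. Under $\mathbb P_i$, the sum $\sum_{l\le n}B(s,T_l)$ has variance at most $\beta^2$. Kolmogorov's inequality gives $|\gamma(s)-\gamma_0|\le16\beta^2$. By Lemma 2 and (4),
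$$
[M-M^C]\le32\beta^3+\beta^2\le\eta.
$$

Now let $M_0=M$ have size at most $\eta$. Choose copulas $C_1,C_2,\dots$ successively so that $M_l=2M_{l-1}-M^{C_l}$ has size at most $\eta$. Since $\|M_l\|_\infty\le4\eta$, we have $M=\sum_{l\ge1}2^{-l}M^{C_l}$ with uniform convergence. Thus $M$ is the kernel of $\sum_{l\ge1}2^{-l}C_l$. ∎

**Example 2.** Near independence, the Frank copula density has an expansion $1+\sum_{l\ge1}\vartheta^lg_l(x,y)$ with $|g_l|\le R^l$ for some constant $R$. Let $\Theta=(\vartheta_{ij})$ be symmetric, with zero diagonal and spectral norm $\rho$. Its $l$th entrywise power has spectral norm at most $\rho^l$, and this also bounds its entries and row norms. The Frank copulas with parameters $\vartheta_{ij}$ therefore define a kernel with $\|M\|_*\le\sum_{l\ge1}(R\rho)^l$. They are compatible, in any dimension, whenever $\rho\le\eta/(2R)$.

This allows all parameters to have magnitude of order $d^{-1/2}$, with random signs. A condition on $\|M\|_\infty$ alone cannot go beyond order $1/d$, since a common correlation is at least $-1/(d-1)$.

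## 5. Attainability under pairwise independence

**Theorem 3.** *As $d\to\infty$,*
$$
\bar\kappa(d,2)\asymp d^{-5/3},\qquad \bar\kappa(d,3)\asymp d^{-2}.
$$

In view of Theorem 1 and (2), only the lower bound for $\bar\kappa(d,2)$ remains to be proved. We place mass of order $d^{-4/3}$ on each of $d$ pairs of boxes, where one box of each pair lies entirely below the other. The rest of the mass is used to restore pairwise independence. The sides of the boxes have length of order $d^{-1/3}$ in the middle of the unit interval. Near its ends they shrink to order $d^{-2/3}$, the value of $\varepsilon$ in the proof of Theorem 1.

### 5.1 Ordered pairs of boxes

Let $d$ be large, $q=\lceil d^{1/3}\rceil$ and $L=\log d$. Write $a^*=\min(a,2q+1-a)$, and define probabilities
$$
\theta_a=\frac1Z\Big(1+\frac{a^*}L+\frac{(a^*)^2}q\Big),\qquad a=1,\dots,2q,
$$
where the normalizing constant satisfies $Z\asymp q^2$. Put $\theta_0=\theta_{2q+1}=0$. Divide $[0,1]$ into consecutive intervals $I_0,\dots,I_{2q}$ of lengths $|I_a|=(\theta_a+\theta_{a+1})/2$. For $x\in I_a$, let $g(i,x)=(\theta_a-\theta_{a+1})/(\theta_a+\theta_{a+1})$. Then $|g|\le1$ and
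$$
\int_\Omega g^2\lesssim\frac d{q^2}\Big\{1+\sum_{a=1}^q\frac{(1/L+a/q)^2}{a/L+a^2/q}\Big\}
\lesssim q\Big\{1+\sum_{a=1}^q\Big(\frac1{aL}+\frac1q\Big)\Big\}\lesssim q. \tag{5}
$$

Given a $d\times d$ array $(z_{ki})$ with entries in $\{1,\dots,2q\}$, let $\nu_k^-$ and $\nu_k^+$ be the uniform distributions on $\prod_iI_{z_{ki}-1}$ and $\prod_iI_{z_{ki}}$. Here $k$ indexes the rows of the array. Write the $i$th marginal density of $\nu_k^\pm$ as $1\pm g(i,x)+h_k^\pm(i,x)$. Explicitly, for $0\le a\le2q$,
$$
h_k^+(i,x)=\frac{\mathbf 1\{z_{ki}=a\}-\theta_a}{|I_a|},\qquad h_k^-(i,x)=\frac{\mathbf 1\{z_{ki}=a+1\}-\theta_{a+1}}{|I_a|},\qquad x\in I_a.
$$
Set
$$
\bar h^\pm(s)=\frac1d\sum_kh_k^\pm(s),\qquad G^\pm(s,t)=\frac1d\sum_kh_k^\pm(s)h_k^\pm(t).
$$

### 5.2 Restoring independence

We have to cancel a small constant multiple of $G^\pm/q$. Our bounds on the row norms of these kernels exceed what Theorem 2 permits by a factor $\sqrt L$. The large rows occur only where the operator norm is small, which motivates the next definition.

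**Definition 3.** An admissible kernel $B$ is *$\beta$-layered* if there is a finite partition $\Lambda_0,\Lambda_1,\dots$ of $\Omega$ for which the following hold, with $B_\ell(s,t)=\mathbf 1_{\Lambda_\ell}(s)B(s,t)$ and $\Gamma=BB^\top$.

(a) For all $\ell$, $\|B_\ell\|_{\rm op}\le\beta2^{-\ell}$ and $\|B_\ell\|_{\rm row}^2\le\beta^2\min(2^\ell,L)$.

(b) For each $i$, the restriction of $B$ to $s\in\{i\}\times[0,1]$ has operator norm at most $\beta d^{-1/6}$.

(c) $\|B\|_\infty\le\beta$, and $|\Gamma_{ij}|\le\beta^2$ whenever $i\ne j$.

The following two results are proved in Appendices A and B.

**Proposition 2.** *If $B$ is $\beta$-layered with $\beta\le1/100$, there is a copula $C$ such that*
$$
\big[M^C-\tfrac13\gamma_0(B+B^\top)\big]\lesssim\beta^2+d^{-1/100}.
$$

**Proposition 3.** *There is an absolute constant $K\ge1$ such that, for all large $d$, some array $(z_{ki})$ satisfies, for both signs,*
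$$
|\bar h^\pm|\le1,\qquad \int_\Omega(\bar h^\pm)^2\le40q,\qquad (G^\pm)^\circ=q\{B^\pm+(B^\pm)^\top\}^\circ,
$$
*where the kernels $B^\pm$ are $K$-layered.*

*Proof of Theorem 3.* Take the array of Proposition 3. The mixture $\nu=(2d)^{-1}\sum_k(\nu_k^-+\nu_k^+)$ has marginal densities $1+\bar h(i,\cdot)$, where $\bar h=(\bar h^++\bar h^-)/2$. Let $\nu'$ be the product measure with marginal densities $1-\bar h(i,\cdot)$. Then $C_0=(\nu+\nu')/2$ is a copula. Writing $(u\otimes v)(s,t)=u(s)v(t)$, we have
$$
M^{C_0}=\Big\{\frac1{4d}\sum_{k,\pm}(h_k^\pm\pm g)\otimes(h_k^\pm\pm g)+\frac12\,\bar h\otimes\bar h\Big\}^\circ.
$$
This differs from $(G^++G^-)^\circ/4$ by a fixed linear combination of kernels $(u\otimes v)^\circ$ with $u,v\in\{g,\bar h^+,\bar h^-\}$. By (5) and Proposition 3, $\|u\otimes v\|_*\lesssim q$. Hence
$$
\big[M^{C_0}-(G^++G^-)/4\big]\lesssim q. \tag{6}
$$

Let $0<\beta\le1/100$ and $p=\gamma_0\beta/(3Kq)$. Applying Proposition 2 to $-(\beta/K)B^\pm$ gives copulas $C^\pm$ with
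$$
[M^{C^\pm}+pG^\pm]\lesssim\beta^2+d^{-1/100}.
$$
Together with (6), this shows that the kernel $R=pM^{C_0}+(M^{C^+}+M^{C^-})/4$ has size $[R]\lesssim\beta+d^{-1/100}$. Fix $\beta$, independently of $d$, so that $[R]\le\eta/4$ for all large $d$. Since $p\le1/4$, Theorem 2 supplies a copula $C'$ with kernel $-R/(1/2-p)$. The copula
$$
C=pC_0+\tfrac14C^++\tfrac14C^-+(\tfrac12-p)C'
$$
has kernel zero, and so belongs to $\mathcal C_{d,2}$.

Each $\nu_k^\pm$ enters this mixture with weight $p/(4d)$. A point drawn from $\nu_k^-$ lies below any point drawn from $\nu_k^+$. Therefore
$$
\kappa(C)\ge2d\Big(\frac p{4d}\Big)^2=\frac{p^2}{8d}\asymp d^{-5/3}. \qquad ∎
$$

## 6. Copulas with independent proper margins

If $C\in\mathcal C_{d,d-1}$, the non-empty proper subsets contribute nothing to (1). Thus $\tau(C)=0$ for odd $d$, while for even $d$
$$
(2^{d-1}-1)\tau(C)=\sigma(C),\qquad\text{where }\ \sigma(C)=\mathbb E\prod_{i=1}^dV_i.
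$$
Reflecting one component changes the sign of $\sigma$. The attainable values of $\tau$ therefore form an interval $[-\bar\tau_d,\bar\tau_d]$.

**Theorem 4.** *For even $d\ge4$,*
$$
\frac1{2^{d-1}-1}\le(2^{d-1}-1)\,\bar\tau_d\le\frac2{2^d-1}+\frac{2\zeta(d)}{\pi^d},
$$
*where $\zeta$ is the Riemann zeta function. In particular, $\bar\tau_d=(2^{d-1}-1)^{-2}\{1+O((2/\pi)^d)\}$.*

*Proof.* For the lower bound we use the bitwise addition copula of Gladkov et al. (2018). This is the law of $\sum_{n\ge1}2^{-n}\mathbf Y_n$, where the $\mathbf Y_n$ are independent and uniform on the binary vectors with an even number of ones. Consider the first digit vectors of two independent copies. With probability $2^{1-d}$ they are equal, and $\prod_iV_i$ has conditional mean $\sigma$. With probability $2^{1-d}$ they are complementary, and $\prod_iV_i=1$. Otherwise they agree on a non-empty proper subset of $\mathcal D$, and the conditional mean is zero. Hence $\sigma=2^{1-d}(\sigma+1)$, so $\sigma=1/(2^{d-1}-1)$.

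For the upper bound, let $\varsigma$ be the function of period one that equals $1-2x$ on $(0,1)$. Almost surely,
$$
V_i=(2U_i^*-1)-(2U_i-1)+\varsigma(U_i^*-U_i).
$$
Expand the product over $i$. Each factor has mean zero in each variable on which it depends. A term therefore has mean zero if it involves a non-empty proper subset of the components of $\mathbf U$, or of $\mathbf U^*$. This leaves
$$
\sigma(C)=2\,\mathbb E\prod_i(2U_i-1)+\mathbb E\prod_i\varsigma(U_i^*-U_i). \tag{7}
$$

The first expectation is handled by folding, as in Gladkov et al. (2018). Let $\mu$ be the supremum of its absolute value over $\mathcal C_{d,d-1}$. The law of the vector with components $W_i=|2U_i-1|$ is again in this class, so
$$
\Big|\mathbb E\prod_i(2U_i-1)\Big|\le\mathbb E\prod_iW_i=2^{-d}\Big\{1+\mathbb E\prod_i(2W_i-1)\Big\}\le2^{-d}(1+\mu).
$$
It follows that $\mu\le1/(2^d-1)$.

For the second expectation, put $\widehat C(\mathbf n)=\mathbb E\exp(2\pi\mathrm i\,\mathbf n\cdot\mathbf U)$. For a fixed value of $n_j$, the corresponding characters are orthonormal in $L^2(C)$, because their ratios involve at most $d-1$ components. Bessel's inequality gives $\sum_{\mathbf n:\,n_j=l}|\widehat C(\mathbf n)|^2\le1$ for all $j$ and $l$.

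The function $\varsigma$ has mean zero and Fourier coefficients $1/(\pi\mathrm il)$ for $l\ne0$. Its Fejér means converge boundedly off the integers. The second expectation in (7) is thus bounded in absolute value by
$$
\frac1{\pi^d}\sum_{\mathbf n}\frac{|\widehat C(\mathbf n)|^2}{|n_1\cdots n_d|}\le\frac1{d\pi^d}\sum_{j=1}^d\sum_{\mathbf n}\frac{|\widehat C(\mathbf n)|^2}{|n_j|^d}\le\frac{2\zeta(d)}{\pi^d}.
$$
Here $\mathbf n$ ranges over $(\mathbb Z\setminus\{0\})^d$, and the first step is the inequality of arithmetic and geometric means. ∎

**Example 3.** For $d=4$, Example 1 of McNeil et al. (2022) shows that vanishing lower-order taus are compatible with any $\tau(C)\in[-1/7,1/7]$. If the trivariate margins are independence copulas, Theorem 4 gives $1/49\le\bar\tau_4\le1/45$. We have not determined the exact value.

## Appendix A. Additional material on layered kernels

*Proof of Proposition 2.* We apply Lemma 2 with a stopped product in place of a stopped sum. Put
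$$
\Pi_r(s)=\prod_{l\le r}\{1+B(s,T_l)\},\qquad W_r(i)=\int_0^1\Pi_r(i,x)\,dx.
$$
Under $\mathbb P_i$, both $\Pi_r(i,x)$ and $W_r(i)$ are positive martingales with mean one. Let $\rho_i$ be the first $r$ with $W_r(i)>2$, or $n$ if there is none. Define
$$
H_r^0(s)=\tfrac13\Pi_{r-1}(s),\qquad H_r(s)=H_r^0(s)\,\mathbf 1\{r\le\rho_i\}.
$$
Then $\psi(s)=\{\Pi_{\rho_i}(s)-1\}/3$. Since $W_{\rho_i}(i)\le2(1+\beta)\le3$, we have $f_i\ge0$, and Lemma 2 yields a copula $C$.

*The effect of stopping.* By (a),
$$
\mathbb E_i\Pi_r(s)^4\le\{1+7\beta^2L/(d-1)\}^n\le d^{7\beta^2}.
$$
By (a) and (b), $|\Gamma_{ii}|\le\beta^2L$ and $\|\Gamma_{ii}(x,\cdot)\|_2\le\beta^2\sqrt L\,d^{-1/6}$. Consequently
$$
\mathbb E_i\{W_n(i)-1\}^2=\iint\Big\{\Big(1+\frac{\Gamma_{ii}(x,y)}{d-1}\Big)^n-1\Big\}dx\,dy\le d^{\beta^2}\iint|\Gamma_{ii}|\lesssim d^{-0.16}.
$$
Doob's inequality gives $\mathbb P_i(\rho_i<n)\lesssim d^{-0.16}$. Hölder's inequality then shows that, in $L^2(\mathbb P_i)$,
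$$
\|H_r(s)\|\le\|H_r^0(s)\|\le d^{0.01},\qquad \|H_r(s)-H_r^0(s)\|\lesssim d^{-0.03}.
$$
Let $\Phi^0$ be defined like $\Phi$, with $H^0$ in place of $H$. We have $\mathbb E_iH_r^0(s)=1/3$, $\|B\|_*\lesssim\sqrt L$ and $\|\Gamma\|_*\lesssim L$. Using (4), we obtain
$$
\|(\gamma-\gamma_0/3)B\|_*+\|\Gamma\cdot(\Phi-\Phi^0)\|_*\lesssim d^{-0.03}\sqrt L+d^{-0.02}L\lesssim d^{-0.01}.
$$
It remains to prove that $[\Gamma\cdot\Phi^0]\lesssim\beta^2$.

*The unstopped term.* For $i\ne j$, the conditional mean of $\Pi_r(s)\Pi_r(t)$ given $\xi_i=\xi_j=1$ is $\{1+\Gamma(s,t)/n\}^r$. Let $\Gamma'$ be $\Gamma$ with its blocks $\Gamma_{ii}$ set to zero. Summing a geometric series gives, for $i\ne j$,
$$
\Gamma\cdot\Phi^0=\tfrac19(1-2/d)^nE,\qquad\text{where }\ E=(1+\Gamma'/n)^n-1
$$
and the power is taken pointwise. By (c), $|E-\Gamma'|\le|\Gamma'|^2$ and $|E|\le2|\Gamma'|\le2\beta^2$.

The restriction of $\Gamma$ to $\Lambda_\ell\times\Lambda_{\ell'}$ is $B_\ell B_{\ell'}^\top$. By (a), it has operator norm at most $\beta^22^{-\ell-\ell'}$ and row norm at most $\beta^22^{\ell/2-\ell'}$. Passing to $\Gamma'$ at most doubles the operator norm. By the Schur test, the restriction of $E-\Gamma'$ has operator norm at most
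$$
\beta^22^{\ell/2-\ell'}\cdot\beta^22^{\ell'/2-\ell}=\beta^42^{-(\ell+\ell')/2}.
$$

For $s\in\Lambda_\ell$ and $t\in\Lambda_{\ell'}$, let $\omega(s,t)$ equal $1$, $1/2$ or $0$ according as $\ell'>\ell$, $\ell'=\ell$ or $\ell'<\ell$. Then $E=\omega\cdot E+(\omega\cdot E)^\top$. Summing the operator bounds over all $\ell,\ell'$, and the row bounds over $\ell'\ge\ell$, gives $\|\omega\cdot E\|_*\lesssim\beta^2$. Hence $[E]\lesssim\beta^2$. ∎

## Appendix B. Additional material on the array of boxes

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $Y_i$ are independent positive semi-definite $d\times d$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i\|\le\mu$, then
$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge v\Big)\le d\,(e\mu/v)^{v/R},\qquad v\ge e\mu. \tag{8}
$$

*Proof of Proposition 3.* Draw the $z_{ki}$ independently from $(\theta_a)$. The reflections $a\mapsto2q+1-a$ and $x\mapsto1-x$ interchange the two signs. It therefore suffices to prove the assertions for the sign $+$ with probability at least $0.9-o(1)$, and we drop the superscript. We repeatedly use $|I_a|\ge\theta_a/2\gtrsim q^{-2}$ for $a\ge1$, and the fact that $h_k$ vanishes on $I_0$.

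*Counts.* Call column $i$ *good* if every symbol $a$ occurs in it between $d\theta_a/2$ and $3d\theta_a/2$ times. Since $d\theta_a\gtrsim q$, a column fails to be good with probability at most $4qe^{-cq}$ for some $c>0$. If column $i$ is good and $x\in I_a$ with $a\ge1$, then
$$
|\bar h(s)|\le1,\qquad \frac1d\sum_k|h_k(s)|\le5,\qquad G(s,s)\le\frac{10}{\theta_a}. \tag{9}
$$
Moreover, $\mathbb E\int_\Omega\bar h^2\le\sum_a\theta_a/|I_a|\le4q$. Hence $\int_\Omega\bar h^2\le40q$ with probability at least $0.9$.

Call a pair of distinct columns $(i,j)$ *good* if both columns are good and, for all $a,b$, at most $K_0qd\theta_a\theta_b$ rows satisfy $(z_{ki},z_{kj})=(a,b)$. Given a good column $i$, this count is binomial with mean at most $3d\theta_a\theta_b/2$. As $qd\theta_a\theta_b\gtrsim1$, Chernoff's bound shows that it exceeds the threshold with probability at most $q^{-cK_0}$ when $K_0\ge5$. Fix $K_0$ so large that, given a good column $i$, the pair $(i,j)$ is good with probability at least $1-d^{-10}$.

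With probability $1-o(1)$, all pairs are then good. Expanding the product $h_k(s)h_k(t)$ shows that
$$
|G_{ij}|\lesssim q\quad\text{for a good pair }(i,j). \tag{10}
$$

*Layers.* Put $A_\ell=2^{-\ell}q$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the last index with $A_\ell\ge L$. Let
$$
\Omega_\ell=\mathcal D\times\bigcup_{a^*\le A_\ell}I_a,\qquad \Lambda_\ell=\Omega_\ell\setminus\Omega_{\ell+1}\quad(\ell<\ell_*),\qquad \Lambda_{\ell_*}=\Omega_{\ell_*}.
$$
If the symbol $a\ge1$ belongs to layer $\ell$, then
$$
A_\ell/\theta_a\lesssim q^2\min(2^\ell,L). \tag{11}
$$
For $\ell<\ell_*$ this follows from $a^*>A_\ell/2$. For $\ell=\ell_*$ it follows from $A_\ell<2L$ and $2^\ell\ge L$, the latter being valid for large $d$.

Define $\omega$ as in Appendix A. Obtain $B$ from $\omega\cdot G/q$ by setting the blocks with $i=j$ to zero and centring the others in the second variable. Then $B$ is admissible and $G^\circ=q(B+B^\top)^\circ$.

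*Conditions (a) and (b).* Define $S_\ell:L^2(\Omega)\to\mathbb R^d$ by $(S_\ell\varphi)_k=d^{-1/2}\int_{\Omega_\ell}h_k\varphi$. The restriction of $G$ to $\Omega_\ell^2$ is the kernel of $S_\ell^*S_\ell$. Furthermore, $S_\ell S_\ell^*=\sum_iY_i$, where
$$
Y_i=\frac1d\sum_{1\le a^*\le A_\ell}\frac{w_{ia}w_{ia}^\top}{|I_a|},\qquad w_{ia}=(\mathbf 1\{z_{ki}=a\}-\theta_a)_{k\le d}.
$$
These matrices are independent, and $\mathbb EY_i$ is a multiple of the identity with norm at most $4A_\ell/d$. If column $i$ is good and $u$ is a unit vector, then
$$
\langle u,w_{ia}\rangle^2\le3d\theta_a\sum_{k:\,z_{ki}=a}u_k^2+2d\theta_a^2,
$$
so that $\|Y_i\|\le10$. Apply (8) to the matrices $Y_i\mathbf 1\{\text{column }i\text{ is good}\}$ with $v=40A_\ell$. Since $A_\ell\ge L$, the resulting probability is at most $d^{-3}$. Thus, with probability $1-o(1)$, we have $\|S_\ell\|^2\le40A_\ell$ for every $\ell$.

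For $s\in\Lambda_\ell$, the function $\omega(s,\cdot)$ depends only on $\ell$, is bounded by one, and vanishes outside $\Omega_\ell$. Hence $\|B_\ell\|_{\rm op}\le2\|S_\ell\|^2/q\lesssim2^{-\ell}$. By (9) and (11),
$$
\|B(s,\cdot)\|_2^2\le q^{-2}\|S_\ell\|^2G(s,s)\lesssim\min(2^\ell,L).
$$
Restricting $s$ to $\{i\}\times[0,1]$ replaces one factor $\|S_\ell\|$ in the operator bound by $\|Y_i\|^{1/2}$. The restricted kernel therefore has operator norm $\lesssim q^{-1}\sum_\ell A_\ell^{1/2}\lesssim d^{-1/6}$.

*Condition (c).* The bound $\|B\|_\infty\lesssim1$ follows from (10). Fix $s=(i,x)\in\Lambda_\ell$ and $t=(j,y)$ with $i\ne j$. Condition on columns $i$ and $j$, assuming that they form a good pair. Then
$$
\Gamma(s,t)=\sum_{u\ne i,j}D_u,\qquad D_u=\langle B_{iu}(x,\cdot),B_{ju}(y,\cdot)\rangle,
$$
and the $D_u$ are independent.

We can write $B_{iu}(x,\cdot)=(qd)^{-1}\sum_kh_k(s)\varphi_{ku}^s$, where $\varphi_{ku}^s$ is the centred version of $\omega(s,(u,\cdot))h_k(u,\cdot)$. This random function depends on the array only through $z_{ku}$. It has expectation zero, and $\mathbb E\|\varphi_{ku}^s\|_2^2\le4A_\ell\le4q$. The quantity $\mathbb E\langle\varphi_{ku}^s,\varphi_{ku}^t\rangle$ does not depend on $k$. Independence across rows, together with (9)–(11), gives
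$$
\sum_{u\ne i,j}|\mathbb ED_u|\le\frac{4|G(s,t)|}q\lesssim1,\qquad \sum_{u\ne i,j}\mathbb E\|B_{iu}(x,\cdot)\|_2^2\le\frac{4A_\ell G(s,s)}{q^2}\lesssim L.
$$
The second estimate also holds for $t$, so $\sum_u\mathbb E|D_u|\lesssim L$.

Since $\|h_k(u,\cdot)\|_1\le2$ and $|h_k|\lesssim q^2$, it follows from (9) that $\|B_{ju}(y,\cdot)\|_1\lesssim1/q$ and $|B_{iu}|\lesssim q$. Thus $|D_u|\lesssim1$ always, and (10) improves this to $|D_u|\lesssim1/q$ when $(i,u)$ is good. The independent variables $D_u'=D_u\mathbf 1\{(i,u)\text{ is good}\}$ consequently satisfy
$$
|D_u'|\lesssim1/q,\qquad \Big|\sum_u\mathbb ED_u'\Big|\lesssim1,\qquad \sum_u\mathbb E(D_u')^2\lesssim L/q.
$$
By Bernstein's inequality, their sum differs from its mean by more than one with probability at most $2e^{-cq/L}$.

The kernel $\Gamma$ is constant on each of $O(d^2q^2)$ products of intervals, and $D_u'=D_u$ when all pairs are good. A union bound now shows that, with probability $1-o(1)$, $|\Gamma_{ij}|\lesssim1$ for all $i\ne j$. Hence $B$ is $K$-layered for an absolute constant $K$. ∎
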